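\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{\LARGE\bf When Freshness Is Almost Enough: Minimax Plant-Oblivious Scheduling for Scalar LQR Control with Totally Positive Gaussian Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Age of Information (AoI) lets a network schedule updates without knowing the system that uses them. This paper determines the worst-case price of that ignorance for a scalar LQR loop with gain $a>0$, exact delayed samples, state-independent scheduling, and an optimal controller. The disturbance is stationary Gaussian with a totally positive autocorrelation, a class that includes cascades of first-order lags of every order. We compare a plant-oblivious scheduler of rate $\kappa p<1$ with the best scheduler of rate $p$ designed for the system, measuring cost in excess of full-rate feedback. The worst-case cost ratio of evenly spaced updates is exactly $\kappa/(\kappa-1)$, and no stationary ergodic scheduler does better. The minimax scheduler instead sweeps its period slowly. We find its ratio exactly; for small $p$ it is $1/\eta$, where $\eta>0$ solves $\eta=1-e^{-\kappa\eta}$. The guarantees hold for all delays and LQR weights. They are sharp for each stable plant when the delay and the disturbance vary. For stable plants we also show that schedulers with the same AoI distribution can differ in cost by an unbounded factor, and that without total positivity no constant rate overhead gives a ratio bounded uniformly in $p$.
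\end{abstract}

\section{Introduction}

A communication network usually serves control loops that its designer has never seen. The controller can be tuned to the plant and its disturbances, but the scheduler is often given only a rate budget. Age of Information (AoI)~\cite{kaul} is attractive because it fits this division of labor: the network keeps information fresh, and the controller does the rest.

For Markov systems this principle has a firm basis. With state-independent sampling, the estimation error is an increasing function of age~\cite{suncyr}. With full-state samples and white noise, intervals that are as equal as possible minimize the quadratic cost among periodic schedules~\cite{antunes}. For a scalar Kalman filter with costly noisy observations, threshold policies are optimal and generate evenly spaced patterns~\cite{dance}, of the kind used by Hajek in queueing~\cite{hajek}. Beyond the Markov case, the error need not even be monotone in age~\cite{shisher}.

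Etcibasi, Koksal, and Ekici~\cite{eke}, building on~\cite{ekesep}, asked whether minimizing AoI is the right principle for networked LQR control. For white disturbances they showed that the cost depends on the distribution of the inter-scheduling intervals and is minimized by an as-periodic-as-possible scheduler. They treated exponentially correlated disturbances under a fixed impulsive controller and a vanishing control penalty. An optimal controller, however, uses old samples to learn a correlated disturbance. Its cost depends on the whole sampling history, and the best schedule can depend on the system. This raises the question behind any freshness metric: how well can one scheduler serve all systems at once?

We answer this question for scalar plants with $a>0$, exact samples, state-independent scheduling, and stationary Gaussian disturbances with totally positive autocorrelation. Cost is measured in excess of full-rate feedback. There are four contributions.

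First, we show that the optimal cost is a function of the ages of all received samples, and that making any sample fresher never raises it. This yields a lower bound for every scheduler. It also shows that even spacing exactly minimizes the peak estimation cost, whatever the order of the disturbance, provided its spectral density is bounded above and away from zero.

Second, we give two schedulers that need no knowledge of the system. Even spacing at rate $\kappa p$ is within a factor $\kappa/(\kappa-1)$ of the best tailored scheduler of rate $p$. A scheduler with a swept period is within a factor $1/\eta$, where $\eta>0$ solves $\eta=1-e^{-\kappa\eta}$. Its loss is thus exponentially small in the rate overhead $\kappa$.

Third, we prove matching converses for each stable plant, with the delay and the disturbance allowed to vary. The swept scheduler is minimax among all state-independent schedulers. Even spacing is minimax against the stationary ergodic schedulers considered in~\cite{eke}. The same examples show that the AoI distribution does not determine the optimal cost, even up to a constant factor.

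Fourth, we show that some restriction on the disturbance is necessary. Over all stationary Gaussian disturbances, the minimax ratio for a stable plant diverges as $p\to0$, for every fixed $\kappa$.

Giving an uninformed algorithm extra resources is an idea of Sleator and Tarjan~\cite{sleator}, whose paging bound has a form similar to $\kappa/(\kappa-1)$. Our tools are classical: sign rules for totally positive matrices~\cite{karlin}, the one-sided maximal inequality~\cite{riesz}, and the theta-function factorization of the Gaussian kernel~\cite{szego,andrews}.

Section~\ref{sec:model} reduces the control problem to a scheduling problem. Section~\ref{sec:tp} proves monotonicity and the lower bound. Section~\ref{sec:obl} constructs the schedulers, and Section~\ref{sec:conv} proves their minimax optimality. Section~\ref{sec:gen} treats general disturbances.

\section{System Model}
\label{sec:model}

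As in~\cite{eke}, the plant is
\[
X_{k+1}=aX_k+bU_k+W_k,\qquad X_0=0 .
\]
We take $a>0$ and $b\ne0$. The disturbance $\{W_k\}_{k\in\mathbb Z}$ is stationary, zero-mean and Gaussian, with autocorrelation $R_W$ and nonsingular finite-dimensional covariance matrices.

A \emph{scheduler} $\pi$ is a possibly random sequence $D_k\in\{0,1\}$ that is independent of $W$. We set $D_0=1$, since $X_0$ is known. The \emph{rate} of $\pi$ is $\limsup_N N^{-1}\sum_{k<N}\E D_k$. Samples arrive with delay $\tau\ge1$, so $U_k$ is a function of
\[
I_k=\{D_j,\,D_jX_j: j\le k-\tau\}\cup\{U_j:j<k\}.
\]
For $q>0$ and $r\ge0$, let $J(\pi)$ be the infimum over controllers of
\[
\limsup_{N\to\infty}\frac1N\sum_{k<N}\E\bigl[qX_k^2+rU_k^2\bigr].
\]
Let $\pi_{\rm all}$ transmit in every slot. The \emph{excess cost} and its optimum are
\[
C(\pi)=J(\pi)-J(\pi_{\rm all}),\qquad
C^*(p)=\inf\{C(\pi):\pi\text{ has rate at most }p\}.
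\]
The benchmark $C^*(p)$ may use full knowledge of $a,b,q,r,\tau$ and $R_W$.

Let $K>0$ solve $K=q+a^2rK/(r+b^2K)$, and put
\[
\Lambda=r+b^2K,\qquad \alpha=\frac{ar}{\Lambda},\qquad
G=\frac{b^2K^2}{\Lambda},\qquad \Omega_k=\sum_{j\ge0}\alpha^jW_{k+j}.
\]
Then $a\alpha=1-q/K<1$ and $0\le\alpha\le a$, so $\alpha<1$. For a solution $Z$ of the uncontrolled recursion $Z_{j+1}=aZ_j+W_j$, define
\begin{equation}
Y_k=aZ_k+\Omega_k=(1-a\alpha)\sum_{j\ge0}\alpha^jZ_{k+1+j}.
\label{eq:Y}
\end{equation}
The series converges in $L^2$ because $\alpha<1$ and $a\alpha<1$.

Write $\N=\{1,2,\dots\}$. The \emph{age profile} at slot $t$ is
\[
A_t=\{m\in\N: m\le t+1,\ D_{t+1-m}=1\}.
\]
The classical AoI at time $t+\tau$ is $\tau-1+\min A_t$. For a finite nonempty $A\subset\N$, let $S=\{k-\tau+1-m:m\in A\}$ and
\begin{equation}
V(A)=G\min\Bigl\{\E\Bigl(Y_k-\sum_{s\in S}c_sZ_s\Bigr)^2:\ \sum_{s\in S}c_sa^s=a^{k+1}\Bigr\}.
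\label{eq:V}
\end{equation}
The constraint cancels the initial condition of $Z$. Hence $V(A)$ depends neither on the solution $Z$ nor on $k$. Enlarging $A$ cannot increase $V$. For infinite $A$, set $V(A)=\lim_{L\to\infty}V(A\cap[1,L])$.

\begin{theorem}
\label{thm:red}
For every scheduler, the controller $U_k=-(bK/\Lambda)\,\E[aX_k+\Omega_k\mid I_k]$ is optimal, and
\[
J(\pi)=\frac{qr}{\Lambda}\E\Omega_0^2+\limsup_{N\to\infty}\frac1N\sum_{t<N}\E V(A_t).
\]
In particular, $C(\pi)=\limsup_N N^{-1}\sum_{t<N}\E V(A_t)-V(\N)$.
\end{theorem}

\begin{proof}
We complete the square as in preview control~\cite{tomizuka}. Put $\Psi_k=K(X_k+\alpha\Omega_k)^2$, so that $\Psi_{k+1}=K(bU_k+aX_k+\Omega_k)^2$. Using $K=q+a\alpha K$,
\begin{equation}
qX_k^2+rU_k^2+\Psi_{k+1}-\Psi_k
=\Lambda\Bigl(U_k+\frac{bK}{\Lambda}(aX_k+\Omega_k)\Bigr)^2+\frac{qr}{\Lambda}\Omega_k^2 .
\label{eq:square}
\end{equation}
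Take $Z_0=0$. Then $X_k-Z_k$ is a function of past inputs. By induction, $I_k$ carries the same information as $\{D_j,D_jZ_j:j\le k-\tau\}$.

Condition on the schedule. The first term on the right of~\eqref{eq:square} has mean at least $G$ times the variance of $Y_k$ given the received $Z_j$, with equality for the stated controller. For $k\ge\tau$ this bound equals $V(A_{k-\tau})$, because the coefficient of $Z_0=0$ can always be chosen to meet the constraint in~\eqref{eq:V}.

Summing~\eqref{eq:square} and using $\Psi_N\ge0$ shows that the stated controller achieves the claimed value or less. Conversely, take any controller with finite cost and fix $\varepsilon\in(0,1)$. For large $N$, some $N'\in[N,(1+\varepsilon)N]$ has $\E X_{N'}^2=O(1/\varepsilon)$, and hence $\E\Psi_{N'}=O(1/\varepsilon)$. Summing~\eqref{eq:square} up to $N'$ shows that the claimed value is at most $1+\varepsilon$ times the cost of this controller.
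\end{proof}

Call $W$ \emph{well conditioned} if it has a spectral density that is bounded above and away from zero. We give subsets of $\N$ the product topology of $\{0,1\}^{\N}$.

\begin{lemma}
\label{lem:lsc}
If $W$ is well conditioned, $A^n\to A$, and $A$ is infinite, then $V(A)\le\liminf_nV(A^n)$.
\end{lemma}

\begin{proof}
Write the error in~\eqref{eq:V} as $\sum_jw_jW_j$. Then $w_{j-1}=aw_j-c_j$ for $j\le k$, where $c_j=0$ off $S$. The admissible errors therefore correspond exactly to sequences $w$ that vanish far to the left and satisfy
\[
w_j=\alpha^{j-k}\quad(j\ge k),\qquad w_{j-1}=aw_j\quad(j\le k,\ j\notin S).
\]
The standard deviation of the error is a norm equivalent to $\|w\|_{\ell^2}$. Along a subsequence attaining a finite $\liminf$, nearly optimal sequences for $A^n$ have a weak limit point $w$. It satisfies the displayed relations for $A$, and its variance is at most $\liminf V(A^n)/G$. Setting $w_j=0$ for $j<s$, where $s\in S$, preserves the relations. These admissible truncations converge to $w$ in $\ell^2$ as $s\to-\infty$.
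\end{proof}

\section{Freshness under Totally Positive Disturbances}
\label{sec:tp}

\begin{definition}
A matrix or kernel is \emph{totally positive} if all its minors, with rows and columns in increasing order, are nonnegative. The disturbance is totally positive if the kernel $R_W(i-j)$ is.
\end{definition}

White noise is totally positive. By the Cauchy--Binet formula, the property is preserved by the filters $1/(1-\lambda z^{-1})$ with $0\le\lambda<1$ and $1+cz^{-1}$ with $c\ge0$. The class thus contains the autocorrelation $e^{-\beta|k|}$ of~\cite{eke} and all cascades of such filters. It also contains $e^{-\beta k^2}$, since $e^{-\beta(x-y)^2}$ is strictly totally positive on $\mathbb R$~\cite{karlin}.

\begin{lemma}
\label{lem:move}
Let $\{Z_x\}$ be a zero-mean Gaussian family indexed by a subset of $\mathbb R$, with nonsingular, totally positive covariance matrices. Let $s_1<\dots<s_n$ and $s'_1<\dots<s'_n$ satisfy $s_i\le s_i'$ for all $i$. Let $Y$ be an $L^2$-convergent nonnegative combination of variables $Z_u$ with $u>s_n'$. Then
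\[
\Var(Y\mid Z_{s_1'},\dots,Z_{s_n'})\le\Var(Y\mid Z_{s_1},\dots,Z_{s_n}).
\]
\end{lemma}

\begin{proof}
Let $x<y$ lie outside a finite set $B$. Then $\Cov(Z_x,Z_y\mid Z_B)$ is the covariance minor with rows $(B,x)$ and columns $(B,y)$, divided by the principal minor on $B$. Sorting the rows and columns gives
\begin{equation}
(-1)^{|B\cap(x,y)|}\Cov(Z_x,Z_y\mid Z_B)\ge0 .
\label{eq:sign}
\end{equation}

Move the points one at a time, starting with the largest. In each step one point moves from $x$ to $x'>x$, and the set $B$ of other points avoids $[x,x']$. Let $\langle\cdot,\cdot\rangle$ denote covariance given $Z_B$, and put $\epsilon=(-1)^{|B\cap(x',\infty)|}$. Apply~\eqref{eq:sign} to $B$ and to $B\cup\{x'\}$, and then use Cauchy--Schwarz:
\[
0\le\epsilon\langle Y,Z_x\rangle
\le\epsilon\,\frac{\langle Y,Z_{x'}\rangle\langle Z_x,Z_{x'}\rangle}{\langle Z_{x'},Z_{x'}\rangle}
\le|\langle Y,Z_{x'}\rangle|\sqrt{\frac{\langle Z_x,Z_x\rangle}{\langle Z_{x'},Z_{x'}\rangle}} .
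\]
So the variance reduction $\langle Y,Z_x\rangle^2/\langle Z_x,Z_x\rangle$ does not decrease when $x$ is replaced by $x'$.
\end{proof}

Say that $A$ is \emph{fresher} than $B$, written $A\succeq B$, if $|A\cap[1,m]|\ge|B\cap[1,m]|$ for all $m$.

\begin{theorem}
\label{thm:mono}
If $W$ is totally positive and $A\succeq B\neq\emptyset$, then $V(A)\le V(B)$.
\end{theorem}

\begin{proof}
It suffices to treat finite $B$. The first $|B|$ elements of $A$ are termwise at most those of $B$, and we discard the rest. Choose $k$ so that all sample times are nonnegative. Take $Z_0\sim\mathcal N(0,v)$ independent of $W$.

The vector $(Z_0,\dots,Z_n)$ is the image of $(Z_0,W_0,\dots,W_{n-1})$ under the triangular matrix $(a^{i-j})_{i\ge j}$. This matrix is a product of nonnegative bidiagonal matrices. By Cauchy--Binet, $Z$ has a nonsingular, totally positive covariance. By~\eqref{eq:Y}, Lemma~\ref{lem:move} applies to $Y_k$.

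The variance of $Y_k-\sum c_sZ_s$ is its value for $Z_0=0$ plus $v(a^{k+1}-\sum c_sa^s)^2$. As $v\to\infty$, the minimum of this quadratic tends to the constrained minimum in~\eqref{eq:V}. The inequality of Lemma~\ref{lem:move} passes to the limit.
\end{proof}

For $0<\theta\le1$, let $B_\theta=\{\lceil j/\theta\rceil:j\in\N\}$, so that $|B_\theta\cap[1,m]|=\lfloor\theta m\rfloor$. Define
\[
\Phi(\theta)=V(B_\theta)-V(\N),
\]
and put $\Phi(\theta)=0$ for $\theta>1$. For totally positive $W$, this function is finite, nonnegative and nonincreasing. The main result of this section bounds every scheduler in terms of $\Phi$.

\begin{theorem}
\label{thm:lower}
If $W$ is totally positive and $0<p\le1$, then
\[
C^*(p)\ge\int_0^1\Phi(p/u)\,du .
\]
\end{theorem}

\begin{proof}
Let $M_t=\max_m|A_t\cap[1,m]|/m$. Counts are integers, so $B_{M_t}\succeq A_t$. Theorem~\ref{thm:mono} gives
\begin{equation}
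V(A_t)-V(\N)\ge\Phi(M_t).
\label{eq:point}
\end{equation}

Take the largest $t<N$ with $M_t>\theta$, and a window ending at $t$ in which the density of samples exceeds $\theta$. Repeat to the left of this window. The resulting windows are disjoint and cover all such $t$. Hence
\begin{equation}
|\{t<N:M_t>\theta\}|\le\frac1\theta\sum_{t<N}D_t .
\label{eq:max}
\end{equation}

Let $\pi$ have rate at most $p$, and fix $p_1>p$. Let $T$ be uniform on $\{0,\dots,N-1\}$. For large $N$, \eqref{eq:max} gives $\Pr(M_T>\theta)\le\min(1,p_1/\theta)$ for all $\theta$. This is the tail of $p_1/u$ with $u$ uniform on $(0,1)$. Since $\Phi$ is nonincreasing, \eqref{eq:point} and Theorem~\ref{thm:red} give
\[
C(\pi)\ge\int_0^1\Phi(p_1/u)\,du=p_1\int_{p_1}^\infty\Phi(\theta)\,\theta^{-2}\,d\theta .
\]
Let $p_1\downarrow p$.
\end{proof}

Given local rates $\theta_1,\theta_2,\dots\in[0,1]$, define a deterministic scheduler by
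\begin{equation}
D_k=\lfloor\theta_1+\dots+\theta_k\rfloor-\lfloor\theta_1+\dots+\theta_{k-1}\rfloor,\qquad k\ge1 .
\label{eq:acc}
\end{equation}
Any $m$ consecutive slots with local rates at least $\theta$ contain at least $\lfloor\theta m\rfloor$ samples. For totally positive $W$ and $t\ge L\ge1/\theta$, Theorem~\ref{thm:mono} therefore gives
\begin{equation}
\min_{t-L<j\le t}\theta_j\ge\theta\quad\Longrightarrow\quad V(A_t)\le V_L(\theta):=V(B_\theta\cap[1,L]).
\label{eq:window}
\end{equation}

\begin{definition}[Evenly spaced scheduler]
The scheduler $\pi^{\rm ev}_\theta$ is given by~\eqref{eq:acc} with $\theta_j\equiv\theta$.
\end{definition}

This scheduler is as periodic as possible in the sense of~\cite{eke}. For white noise, $V(A)$ depends only on $\min A$. Under $\pi_p^{\rm ev}$, the limiting law of $\min A_t$ is that of $\lceil u/p\rceil$ with $u$ uniform. So $\pi_p^{\rm ev}$ attains the bound of Theorem~\ref{thm:lower}, which recovers the white-noise optimum of~\cite{eke}. For the peak criterion, exact optimality persists at every disturbance order.

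\begin{corollary}
Let $W$ be totally positive and well conditioned, and let $0<p<1$. Among deterministic schedulers of rate at most $p$, the scheduler $\pi^{\rm ev}_p$ minimizes the peak estimation cost $\limsup_tV(A_t)$. The minimum is $V(B_p)$.
\end{corollary}

\begin{proof}
For $p<\theta\le1$, \eqref{eq:max} gives infinitely many $t$ with $M_t\le\theta$. By~\eqref{eq:point}, the peak cost is at least $V(B_\theta)$. As $\theta\downarrow p$ we have $B_\theta\to B_p$, so Lemma~\ref{lem:lsc} gives the lower bound $V(B_p)$. Letting $L\to\infty$ in~\eqref{eq:window} shows that $\pi_p^{\rm ev}$ attains it.
\end{proof}

\section{Plant-Oblivious Scheduling}
\label{sec:obl}

The bound of Theorem~\ref{thm:lower} averages over spacings $u/p$ that are uniform on $(0,1/p)$. A scheduler can imitate this average by moving slowly through the same spacings. It saves rate by omitting the shortest ones.

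\begin{definition}[Swept scheduler]
For $0<p<1$ and $0<\eta\le1$, the scheduler $\pi^{\rm sw}_{p,\eta}$ is given by~\eqref{eq:acc} with
\[
\theta_j=\vartheta(\{\sqrt j\}),\qquad \vartheta(x)=\min\Bigl\{1,\frac{p}{1-\eta+\eta x}\Bigr\},
\]
where $\{\cdot\}$ is the fractional part and $p/0=\infty$.
\end{definition}

The sequence $\{\sqrt j\}$ is equidistributed in $[0,1]$. The rate of $\pi^{\rm sw}_{p,\eta}$ is therefore
\begin{equation}
\rho_p(\eta)=\int_0^1\vartheta(x)\,dx=
\begin{cases}
\dfrac p\eta\ln\dfrac1{1-\eta},&\eta\le1-p,\\[3mm]
1-\dfrac{1-p-p\ln(1/p)}{\eta},&\eta\ge1-p.
\end{cases}
\label{eq:rho}
\end{equation}
This function is continuous and strictly increasing, from $\rho_p(0+)=p$ to $\rho_p(1)=p\ln(e/p)$.

\begin{theorem}
\label{thm:upper}
Let $0<p<p'\le1$ and $0<\eta\le1$. For every totally positive $W$ and all $a>0$, $b\neq0$, $q>0$, $r\ge0$ and $\tau\ge1$,
\[
C(\pi^{\rm ev}_{p'})\le\frac{p'}{p'-p}\,C^*(p),
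\qquad
C(\pi^{\rm sw}_{p,\eta})\le\frac1\eta\,C^*(p).
\]
The same inequalities hold for the total cost $J$.
\end{theorem}

\begin{proof}
Letting $L\to\infty$ in~\eqref{eq:window} gives $C(\pi^{\rm ev}_{p'})\le\Phi(p')$. Restricting the integral in Theorem~\ref{thm:lower} to $u\ge p/p'$ gives $C^*(p)\ge(1-p/p')\Phi(p')$. This proves the first inequality.

For the second, fix $L\ge1/p$. The local rate is nonincreasing within each frame $[n^2,(n+1)^2)$. By~\eqref{eq:window}, $V(A_t)\le V_L(\theta_t)$ unless $t$ is among the first $L$ slots of a frame. These exceptional slots have density zero. On them $V(A_t)\le V_L(p)<\infty$ once $t\ge L$, since all local rates are at least $p$.

The function $V_L\circ\vartheta$ is bounded and monotone, so equidistribution gives
\[
C(\pi^{\rm sw}_{p,\eta})\le\int_0^1V_L(\vartheta(x))\,dx-V(\N).
\]
By dominated convergence, the right side tends to $\eta^{-1}\int_{1-\eta}^1\Phi(p/u)\,du$ as $L\to\infty$. Theorem~\ref{thm:lower} bounds this by $C^*(p)/\eta$. Adding $J(\pi_{\rm all})\ge0$ gives the statements for $J$.
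\end{proof}

Taking $\eta=1$ gives one schedule of rate $p\ln(e/p)$ that is at least as good as every scheduler of rate $p$, on every system in the class.

The proofs of Theorems~\ref{thm:lower} and~\ref{thm:upper} also apply to any continuous, nonnegative, nondecreasing function of $V$. When $r=0$, the optimally controlled state $X_{k+1}$ is, given the schedule, Gaussian with mean zero and variance $V(A_{k-\tau})/q$. The same guarantees thus hold for the time-averaged crash probability $\Pr(X_k<-e^*)$, $e^*>0$, considered in~\cite{eke}, when each scheduler is paired with its minimum-variance controller.

\section{Minimax Optimality for Stable Plants}
\label{sec:conv}

From now on, fix $0<a<1$ and any $b,q,r$. Call a scheduler \emph{ergodic} if $\{D_k\}_{k\ge1}$, or its sequence of inter-scheduling intervals, is stationary and ergodic. The next theorem shows that neither constant in Theorem~\ref{thm:upper} can be improved.

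\begin{theorem}
\label{thm:conv}
Let $0<a<1$, $0<p<1$ and $0<\eta\le1$. Suppose a scheduler $\pi$ of rate $p'$ satisfies $C(\pi)\le C^*(p)/\eta$ for every delay $\tau$ and every autocorrelation $R_W(k)=e^{-\beta k^2}$, $\beta>0$. Then
\[
p'\ge\rho_p(\eta).
\]
If moreover $p'<1$ and $\pi$ is ergodic or evenly spaced, then $\eta\le1-p/p'$. For $r=0$, the same holds with the total cost in place of the excess cost.
\end{theorem}

The proof uses systems whose cost is nearly a step function of the local sampling rate. We first define that rate for an arbitrary scheduler.

Let $\mu$ be a subsequential weak limit of the laws of $A_T$, with $T$ uniform on $\{0,\dots,N-1\}$. It depends only on the scheduler. It is shift invariant, because $A_{t-1}=\{m:m+1\in A_t\}$. By the ergodic theorem, $\mu$-almost every $A$ has a density $\Theta$, and
\begin{equation}
\E_\mu\Theta=\mu(1\in A)\le p'.
\label{eq:mean}
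\end{equation}
Let $A^+=A\cup\{1,4,9,\dots\}$, which is infinite and has the same density as $A$. For well-conditioned $W$, Lemma~\ref{lem:lsc} shows that $A\mapsto V(A^+)$ is lower semicontinuous. Since $V(A_t)\ge V(A_t^+)$,
\begin{equation}
C(\pi)\ge\E_\mu V(A^+)-V(\N).
\label{eq:mu}
\end{equation}

As $a<1$, we may take $Z$ stationary in~\eqref{eq:V}. For infinite $A$ the constraint can then be dropped: it can be restored by adding a sample at a time $s\to-\infty$ with coefficient $O(a^{|s|})$. Let $F$ be the spectral measure of $W$, and put
\[
H(\omega)=\frac{1-a\alpha}{1-\alpha e^{i\omega}},\qquad \varphi(\omega)=|e^{i\omega}-a|^{-2}.
\]
For infinite $A$ we obtain
\begin{equation}
V(A)=G\inf_{P\in\mathcal P_A}\int|H-P|^2\varphi\,dF,\qquad
\mathcal P_A=\operatorname{span}\{e^{-i(\tau+m)\omega}:m\in A\}.
\label{eq:spec}
\end{equation}

\begin{lemma}
\label{lem:step}
Fix $\theta\in(0,1)$. Let $R_W(k)=e^{-\beta k^2}$ and $\tau=\lceil\theta\ln2/(2\beta)\rceil$. Then $W$ is well conditioned. If $A$ is infinite with density $d$, then as $\beta\downarrow0$,
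\[
V(A)\to0\quad\text{if }d>\theta,\qquad\quad
V(A)\to\bar V:=GH(0)^2\varphi(0)\quad\text{if }d<\theta .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: prediction from a lattice.} Extend $W$ to real times with covariance $e^{-\beta(x-y)^2}$. On a lattice of spacing $h$, its autocorrelation is $Q^{j^2}$ with $Q=e^{-\beta h^2}$. The identities of Jacobi and Euler~\cite[Ch.~2]{andrews} state that
\begin{align*}
\sum_{j\in\mathbb Z}Q^{j^2}z^j&=\prod_{n\ge1}(1-Q^{2n})(1+Q^{2n-1}z)(1+Q^{2n-1}z^{-1}),\\
\prod_{n\ge1}(1+Q^{2n-1}z)&=\sum_{j\ge0}\frac{Q^{j^2}z^j}{(1-Q^2)\cdots(1-Q^{2j})}.
\end{align*}
The first shows that the spectral density is continuous and positive. The second product has no zeros in the closed unit disc, so it is a multiple of the minimum-phase spectral factor. The $n$-step prediction error on the lattice is therefore $\sum_{j<n}g_j^2$, where
\[
g_j>0,\qquad \sum_{j\ge0}g_j^2=1,\qquad \frac{g_{j+1}}{g_j}=\frac{Q^{2j+1}}{1-Q^{2j+2}} .
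\]

The ratio decreases in $j$. If $\beta\to0$ and $2\beta h^2j\to x>0$, it tends to $1/(e^x-1)$, which crosses $1$ at $x=\ln2$. Fix $\varepsilon\in(0,\ln2)$. Outside the range $|2\beta h^2j-\ln2|\le\varepsilon/2$, the $g_j$ thus decay geometrically away from that range, at a rate independent of small $\beta$. Since $g_j\le1$, the sum of $g_j^2$ over $|2\beta h^2j-\ln2|>\varepsilon$ tends to zero. For $n=\tau/h+O(1)$ we have $2\beta h^2n\to h\theta\ln2$. So the $n$-step error tends to $0$ if $1/h>\theta$, and to $1$ if $1/h<\theta$.

\emph{Step 2: prediction from $A$.} Write $A=\{m_1<m_2<\cdots\}$ and
\[
\delta=\Var(W_0\mid W_{-\tau-m_j},\ j\ge1).
\]
If $d>\theta$, choose $1/h\in(\theta,d)$. Then $m_j\le jh+c$ for a constant $c$. Hence $\tau+m_j\le(n+j)h$ with $n=\lceil(\tau+c)/h\rceil$. Lemma~\ref{lem:move} and Step~1 give $\delta\to0$.

If $d<\theta$, choose $1/h\in(d,\theta)$. Then $m_j\ge jh-c$ for a constant $c$. The reverse comparison, with $n=\lfloor(\tau-c)/h\rfloor$, gives $\delta\to1$.

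\emph{Step 3: the LQR cost.} In $L^2(F)$, $\delta$ is the squared distance from $1$ to $\mathcal P_A$. As $\beta\to0$, the probability measure $F$ concentrates at $\omega=0$. Hence $\|H-H(0)\|$ and $\|H\varphi-H(0)\varphi(0)\|$ tend to zero. If $\delta\to0$, then \eqref{eq:spec} gives $V(A)\to0$, because $\varphi$ is bounded.

If $\delta\to1$, then $|\langle P,1\rangle|\le o(1)\|P\|$ uniformly on $\mathcal P_A$, and so $|\langle P,H\varphi\rangle|\le o(1)\|P\|$. Since $\varphi\ge1/4$,
\[
\int|H-P|^2\varphi\,dF\ge\int|H|^2\varphi\,dF-o(1)\|P\|+\tfrac14\|P\|^2\ge H(0)^2\varphi(0)-o(1).
\]
The choice $P=0$ gives the matching upper bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Fix $\theta\in(0,1)$ with $\theta\ne p$, and use the systems of Lemma~\ref{lem:step}. We have $V(\N)\to0$, so \eqref{eq:mu} and Fatou's lemma give
\begin{equation}
\liminf_{\beta\to0}C(\pi)\ge\bar V\,\mu(\Theta<\theta).
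\label{eq:fatou}
\end{equation}

Next we bound the benchmark. If $\theta<p$, then $C^*(p)\le V(B_p)\to0$. If $\theta>p$, take $\theta'\in(\theta,1)$. Use~\eqref{eq:acc} with $\theta_j=\theta'$ when $\{\sqrt j\}<p/\theta'$, and $\theta_j=0$ otherwise. This scheduler has rate $p$. For each $L$, the bound~\eqref{eq:window} with $\theta'$ applies on a fraction $p/\theta'$ of the slots. On the remaining slots we use $V(A_t)\le V(\{t+1\})$, which tends to $G\int|H|^2\varphi\,dF$ as $t\to\infty$. Hence
\[
C^*(p)\le\frac p{\theta'}V(B_{\theta'})+\Bigl(1-\frac p{\theta'}\Bigr)G\int|H|^2\varphi\,dF
\ \xrightarrow[\beta\to0]{}\ \Bigl(1-\frac p{\theta'}\Bigr)\bar V .
\]
Letting $\theta'\downarrow\theta$, we conclude in both cases that
\begin{equation}
\eta\,\mu(\Theta<\theta)\le(1-p/\theta)_+ .
\label{eq:cdf}
\end{equation}

The set $\{x\in[0,1]:\vartheta(x)\ge\theta\}$ has length $\bigl(1-(1-p/\theta)_+/\eta\bigr)_+$. By~\eqref{eq:cdf}, this length is at most $\mu(\Theta\ge\theta)$. Integrating over $\theta\in(0,1)$ and using~\eqref{eq:mean} gives $\rho_p(\eta)\le p'$.

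For an evenly spaced scheduler, $\Theta=p'$. For an ergodic scheduler of positive rate, $\mu$ is the time reversal of the stationary version of the schedule, which is ergodic~\cite[Ch.~1]{baccelli}. In both cases $\Theta$ is a constant at most $p'$. Letting $\theta\downarrow p'$ in~\eqref{eq:cdf} gives $\eta\le1-p/p'$.

Finally, if $r=0$ then $J(\pi_{\rm all})=V(\N)\to0$, so the argument applies to the total cost.
\end{proof}

\begin{corollary}
\label{cor:minimax}
Let $0<a<1$ and $0<p<p'\le p\ln(e/p)$, and let $\eta$ solve $\rho_p(\eta)=p'$. Among schedulers of rate at most $p'$, the smallest worst-case ratio $C(\pi)/C^*(p)$ over totally positive disturbances and delays is $1/\eta$. It is attained by $\pi^{\rm sw}_{p,\eta}$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:conv} with the strict monotonicity of $\rho_p$. When $\eta=1$, no ratio below $1$ is possible. Indeed, the derivation of~\eqref{eq:cdf} is valid for any $\eta>0$, and for $\eta>1$ it would give $\E_\mu\Theta>p\ln(e/p)$.
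\end{proof}

Put $\kappa=p'/p$. When $p\le1-\eta$, equation~\eqref{eq:rho} reads $\eta=1-e^{-\kappa\eta}$. For $p=0.01$, the exact worst-case ratios are as follows, to three decimals.
\begin{center}
\begin{tabular}{lccc}
\hline
Rate overhead $\kappa$ & $2$ & $3$ & $4$\\
\hline
Evenly spaced & $2.000$ & $1.500$ & $1.333$\\
Swept & $1.255$ & $1.063$ & $1.020$\\
\hline
\end{tabular}
\end{center}
Since $\rho_p(\eta)>p$ for all $\eta>0$, no scheduler has a finite worst-case ratio without some overhead.

The same systems show that the interval distribution, which determines the cost in the settings of~\cite{eke}, is insufficient under an optimal controller.

\begin{corollary}
Let $0<a<1$, $d\in\N$ and $1/(d+1)<p<1/d$. There is a scheduler $\pi$ with the same limiting interval distribution and AoI distribution as $\pi_p^{\rm ev}$, and a sequence of totally positive disturbances and delays, along which $C(\pi_p^{\rm ev})\to0$ while $C(\pi)$ stays bounded away from zero.
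\end{corollary}

\begin{proof}
Choose $\lambda\in(0,1)$ with $\lambda/d+(1-\lambda)/(d+1)=p$. Use~\eqref{eq:acc} with $\theta_j=1/d$ when $\{\sqrt j\}<\lambda$, and $\theta_j=1/(d+1)$ otherwise. Both schedulers have rate $p$ and intervals in $\{d,d+1\}$. Their interval and AoI distributions therefore agree.

Take $\theta\in(1/(d+1),p)$ in Lemma~\ref{lem:step}. Then $C(\pi_p^{\rm ev})\le V(B_p)\to0$, whereas \eqref{eq:fatou} gives $\liminf C(\pi)\ge(1-\lambda)\bar V$.
\end{proof}

\section{Freshness under General Disturbances}
\label{sec:gen}

Without total positivity, a tailored scheduler can cancel part of the disturbance by sampling in pairs at a particular lag. An oblivious scheduler cannot cover all lags.

\begin{theorem}
\label{thm:gen}
Fix $0<a<1$ and $\kappa\ge1$. For all sufficiently small $p$ and every scheduler $\pi$ of rate at most $\kappa p$, there are a Gaussian ARMA disturbance and a delay for which $C(\pi)>0$ and
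\[
C(\pi)\ge c\,\kappa^{-2/3}p^{-1/6}\,C^*(p),
\]
where $c>0$ is an absolute constant.
\end{theorem}

\begin{proof}
Put $p'=\kappa p<1$ and $L=\lceil p'^{-1/3}\rceil$, so that $L^3p'\le8$.

\emph{Step 1: a lag that $\pi$ rarely uses.} For $d\in\N$, call $m\in A$ \emph{crowded} if $m\pm jd\in A$ for some sign and some $1\le j<L$. Let $\Theta_d$ be the density of crowded elements. The invariant event $\Gamma=\{\Theta\le2p'\}$ has probability at least $1/2$ by~\eqref{eq:mean}. Moreover,
\[
\E_\mu[\mathbf 1_\Gamma\Theta_d]\le2\sum_{j=1}^{L-1}\mu(\Gamma,\ 1\in A,\ 1+jd\in A).
\]
The average of $\mathbf 1\{1+jd\in A\}$ over $d\le n$ is at most $|A\cap[1,jn+1]|/n$, which tends to $j\Theta$. So the average of the right side over $d\le n$ has upper limit at most $2L^2p'^2$. Fix $d$ for which the right side is at most $3L^2p'^2$. By Markov's inequality, with probability at least $1/4$,
\begin{equation}
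\Theta+L\Theta_d\le2p'+12L^3p'^2\le98p'.
\label{eq:crowd}
\end{equation}
Passing from $A$ to $A^+$ changes neither density.

\emph{Step 2: the system.} Let $\xi$ be a zero-mean Gaussian process with covariance $\sigma^2e^{-|i-j|/T}$, where $\sigma^2=1/(p'T)$ and $T\to\infty$. Let $\nu$ and $\zeta$ be independent standard Gaussian white noises, independent of $\xi$. Put
\[
N_j=L^{-1/2}\Bigl(\nu_j+\sum_{i=0}^{L-1}(-1)^i\zeta_{j-id}\Bigr),\quad
Z_j=\xi_j+N_j,\quad W_j=Z_{j+1}-aZ_j,\quad \tau=Ld .
\]
Then $W$ is ARMA and well conditioned. The $N$-part of $Y_k$ is independent of $\xi$ and of all samples up to time $k-\tau$. The $\xi$-part is $H(0)\xi_{k+1}+o(\sigma)$ in $L^2$. Thus, uniformly over infinite $A$,
\[
V(A)-V(\N)=GH(0)^2\sigma^2\bigl(v(A)-v(\N)+o(1)\bigr),
\]
where $v(A)=\Var(\xi_{k+1}\mid Z_s,\ s\in S)/\sigma^2$.

\emph{Step 3: the cost of $\pi$.} Reveal the variables $\xi_j-e^{-|k+1-j|/T}\xi_{k+1}$, which are independent of $\xi_{k+1}$. Each sample becomes a multiple of $\xi_{k+1}$ plus the noise $N_s$. The noise of an uncrowded sample has variance at least $1$ and is independent of the others. The noise covariance of the crowded samples is at least $L^{-1}$ times the identity. Therefore
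\[
\frac1{v(A^+)}\le1+\sigma^2\Bigl(\sum_{m\in A^+}e^{-2m/T}+L\sum_{m\text{ crowded in }A^+}e^{-2m/T}\Bigr)
\longrightarrow1+\frac{\Theta+L\Theta_d}{2p'} .
\]
By~\eqref{eq:crowd} and Fatou's lemma, $\liminf_T\E_\mu v(A^+)\ge1/200$.

\emph{Step 4: the benchmark.} Sample at the nonnegative times $in-d$ and $in$, where $n=\lceil2/p\rceil\le3/p$. The rate is at most $p$. Within a pair, the noise telescopes:
\[
N_j+N_{j-d}=L^{-1/2}\bigl(\nu_j+\nu_{j-d}+\zeta_j+(-1)^{L-1}\zeta_{j-Ld}\bigr).
\]
Estimate $\xi_{k+1}$ by the mean of the $2\ell$ values in the last $\ell$ complete pairs. The noise in this mean has variance at most $2/(\ell L)$. The drift of $\xi$ contributes at most $2\sigma^2(\ell n+\tau+d+1)/T$. With $\ell=\lceil T\sqrt{p'/(nL)}\rceil$, every phase of this periodic pattern has
\[
v\le4\sqrt{p'n/L}+o(1)\le\varepsilon+o(1),\qquad \varepsilon:=7\kappa^{2/3}p^{1/6}.
\]
The same bound holds for $v(\N)$.

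In units of $GH(0)^2\sigma^2$, we have shown that $C^*(p)\le\varepsilon+o(1)$. By~\eqref{eq:mu}, in the same units, $C(\pi)\ge1/200-\varepsilon-o(1)$. Take $p$ small enough that $\varepsilon\le1/400$, and then take $T$ large.
\end{proof}

\section{Conclusion}

For scalar plants with $a>0$ and totally positive Gaussian disturbances, fresher samples are never worse, provided freshness is measured by the whole age profile. A network can therefore approach the best tailored state-independent scheduler without knowing the plant, the delay, or the order of the disturbance. For stable plants, we determined exactly how much extra rate this takes in the worst case. No ergodic scheduler improves on the guarantee of even spacing, and a swept period attains the minimax guarantee.

The converse uses stable plants, smooth disturbances and long delays. Better constants may hold for $a\ge1$ or for disturbances of bounded order. The swept scheduler uses frames of growing length, and its guarantee concerns the long-run average. Noisy samples, vector plants and state-dependent scheduling are not covered.

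\end{document}
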